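# A Sharp Consistency Threshold and Exact Error Rates for Posterior-Weighted Online Learning of Heterogeneous Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Whether persistent excitation alone makes a posterior-weighted learner recover the true dynamics has not been settled. For the contaminated Gaussian learner of Zhang et al., the known uniform error bound is $\mathcal O(\sqrt{\log N/N})$, and its proof also assumes bounded iterates and a small conditional bias. This paper determines when these assumptions can be removed. With $D$ random Fourier features and covariance inflation $\kappa$, persistent excitation guarantees consistency under arbitrary feedback if and only if $(D-1)\kappa\le 2D$. Under an explicit mild condition on the contamination probability, the finite-sample bound then improves to $\mathcal O(\sqrt{\log\log N/N})$. For inputs with a limiting empirical distribution, this rate holds for every $\kappa$, and its exact constant is computed. Finally, a guarded learner with one additional state vector is constructed. It keeps the redescending update, has a computable confidence bound for every $\kappa$ without any excitation assumption, and has a strictly smaller asymptotic error constant.

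## I. Introduction

A learner that discounts surprising observations also discounts the evidence that would correct it. When its estimate is wrong, the retained observations are mostly those that happen to agree with it. The covariance can then shrink faster than the error, and feedback through the inputs can amplify the mismatch. This leads to the question studied here: *When does persistent excitation alone make a posterior-weighted learner converge, and how fast?*

Zhang et al. [1] use such a learner, built on random Fourier features (RFFs), to identify the residual dynamics of a legged robot under a frozen locomotion policy. Their Theorem 1 bounds the uniform prediction error by $\mathcal O(\sqrt{\log N/N})$ under exact representation and persistent excitation. Its proof adds two hypotheses on the learner's own trajectory: the iterates are bounded, and the conditional bias of the update is small relative to the excitation level.

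The present work contributes the following results.

1. The bounded-iterate hypothesis is removed, and the rate is improved to $\mathcal O(\sqrt{\log\log N/N})$. The bias hypothesis can also be dropped when $(D-1)\kappa\le2D$. Above this threshold, a persistently exciting policy that prevents convergence is constructed.

2. A guarded learner is shown to need none of the three trajectory hypotheses, for any $\kappa$. Its finite-sample bounds allow arbitrary feedback and history-dependent contamination probabilities.

3. The exact almost-sure error constant is obtained for both learners when the features have a limiting empirical distribution. For independent inputs with a density, the original learner is shown to converge for every $\kappa$, without projection or a stability assumption.

## II. Related Work

### A. Recursive Estimation under Contamination

Contaminated Gaussian models go back to Tukey [2], and robust Kalman recursions to Masreliez and Martin [3]. Recent weighted-likelihood filters bound the influence of a single observation [4], which does not by itself give convergence. Updates driven by posterior regime probabilities are related to online expectation–maximization [5], [6]. The convergence theorem in [6] assumes independent data and stable iterates.

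The local requirement that a $1/N$ stochastic approximation have contraction coefficient above $1/2$ is classical, as is the associated law of the iterated logarithm [7]. These local results leave open whether a redescending learner reaches the true parameter under feedback.

### B. Identification with Adaptive Inputs

For unweighted least squares, Lai and Wei [8] bound the squared error by a logarithm divided by the smallest eigenvalue of the design matrix. Time-uniform confidence bounds are given in [9]. The quadratic Lyapunov function used below comes from this literature, and the constant $1/2$ also appears in Ljung's positive-real condition [10]. The averaging argument follows the ordinary differential equation method [11], and the supermartingale arguments follow [12].

One-pass Huber regression has adaptive confidence bounds, using a convex loss and projection onto a known set [13]. Preliminary estimates are used to compute weights for saturated and binary observations in [14], [15]. The estimator in [15] is projection-free and has an iterated-logarithm rate. Slowly growing regularization appears in stochastic Gauss–Newton methods [16]. The guarded learner borrows these last two devices. The cited results do not cover a redescending weight that determines both the correction and the accumulated information.

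## III. Problem Statement

Let $s_k\in\mathbb R^{n_s}$ be the input and $d_k\in\mathbb R^{n_d}$ the measured residual. The features are

$$
\phi(s)=\sqrt{2/D}\,\big[\cos(\omega_j^\top s+\varphi_j)\big]_{j=1}^D,\qquad H(s)=I_{n_d}\otimes\phi(s)^\top ,
$$

where the Gaussian frequencies $\omega_j$ and uniform phases $\varphi_j$ are drawn once and then fixed. Write $\phi_k=\phi(s_k)$ and $H_k=H(s_k)$.

Let $\mathcal F_k$ be a filtration containing $s_0,\dots,s_k$ and $d_0,\dots,d_{k-1}$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Any adapted choice of inputs is called a *policy*.

**Assumption 1** (Contaminated Gaussian Residuals): *For some $\theta^\star$, the reference mean is $\mu(s)=H(s)\theta^\star$, and*

$$
d_k=\mu(s_k)+\Sigma_0^{1/2}z_k,\qquad z_k\mid\mathcal F_k\sim(1-p)\mathcal N(0,I)+p\,\mathcal N(0,\kappa I),\tag{1}
$$

*where $\Sigma_0\succ0$, $\kappa>1$, and $0<p<1$ are given.*

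This is the model of [1, Theorem 1], and it is assumed throughout. For a whitened innovation $r$ and whitened epistemic covariance $A$, the posterior probability of the first component is

$$
w_A(r)=\frac1{1+c_A\exp(r^\top Q_Ar/2)},\tag{2}
$$

$$
Q_A=(I+A)^{-1}-(\kappa I+A)^{-1},\qquad c_A=\frac p{1-p}\sqrt{\frac{\det(I+A)}{\det(\kappa I+A)}} .
$$

Put $\bar H_k=\Sigma_0^{-1/2}H_k$ and $\bar A_k=\bar H_kP_k\bar H_k^\top$. The *original learner* [1, Algorithm 1] starts from $\theta_0=0$ and $P_0=I$. With $e_k=d_k-H_k\theta_k$, it computes

$$
\gamma_k=w_{\bar A_k}(\Sigma_0^{-1/2}e_k),\qquad K_k=\gamma_kP_kH_k^\top(\Sigma_0+\gamma_kH_kP_kH_k^\top)^{-1},\tag{3}
$$

$$
\theta_{k+1}=\theta_k+K_k(d_k-H_k\theta_k),\qquad P_{k+1}=P_k-K_kH_kP_k.\tag{4}
$$

After an orthogonal change of output coordinates, $\Sigma_0=\operatorname{diag}(\sigma_1^2,\dots,\sigma_{n_d}^2)$ with $\sigma_1$ smallest. Then $\bar A_k$ lies in the compact set $\mathcal A$ of diagonal matrices with entries in $[0,2/\sigma_1^2]$.

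For any nonempty $\mathcal D\subseteq\mathbb R^{n_s}$, define

$$
V_N=P_N^{-1},\qquad \Delta_N=\theta_N-\theta^\star,\qquad \hat\mu_N(s)=H(s)\theta_N,
$$

$$
\operatorname{err}_N=\sup_{s\in\mathcal D}\|\hat\mu_N(s)-\mu(s)\|,\qquad \rho_N=\sqrt{\frac{2\log\log(N+16)}{N+1}} .
$$

**Definition 1** (Persistent Excitation and Steady Inputs): *Let $\mathcal E_\alpha$ be the event that $V_k\succeq\alpha(k+1)I$ for all $k$, and let $\mathcal E=\bigcup_{\alpha>0}\mathcal E_\alpha$. Let $\mathcal S$ be the event that the empirical distribution of the $\phi_k$ converges weakly to a possibly random law $\pi$ with $\Gamma:=\int\phi\phi^\top d\pi\succ0$.*

The condition $\mathcal E_\alpha$ is the excitation hypothesis of [1]. It is treated as an event because an initial run of large residuals violates it with positive probability.

**Definition 2** (Uniform Confidence): *A bound containing a constant $C$ holds with uniform confidence on an event $\mathcal B$ if, for every $\delta\in(0,1)$, some $C$ satisfies*

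$$
\Pr(\mathcal B\text{ occurs and the bound fails for some }N\ge0)\le\delta
$$

*for every policy. The constant may depend on $\delta$, the model parameters, and the constants defining $\mathcal B$.*

The proof in [1] obtains the order $\sqrt{\log N/N}$ from $\mathcal E_\alpha$, a bound $\sup_k\|\Delta_k\|\le R$, and

$$
\big\|\mathbb E_k[\gamma_k\bar H_k^\top z_k]\big\|\le\beta\|\Delta_k\|\quad\text{for all }k,\tag{5}
$$

with $2\beta<\alpha$.

**Problem 1** (Learning without Assumptions on the Error Trajectory): *Determine when excitation alone implies $\operatorname{err}_N\to0$, find the exact rate, and construct a redescending learner for the remaining cases.*

## IV. Method

### A. Mean Response of the Posterior Weight

Let $q=1-1/\kappa$. With $\chi$ a chi-squared variable with $n_d+2$ degrees of freedom, define

$$
\bar w=\mathbb E\Big[\big(1+\tfrac p{1-p}\kappa^{-n_d/2}e^{q\chi/2}\big)^{-1}\Big],\qquad a=\frac1\kappa+q\bar w<1.\tag{6}
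$$

**Lemma 1** (Contraction of the Weighted Innovation): *Let $A\in\mathcal A$ and $u\in\mathbb R^{n_d}$. Let $z$ follow (1) with $p$ replaced by any $p'\in[0,1]$. Put $r=z-u$, $w=w_A(r)$, and $m=\mathbb Ew$.*

*(i) $\mathbb E[wr_j]=-m\,a_ju_j$, where $a_j$ is continuous in $(u,A,p')$ and $a_j>1/\kappa$.*

*(ii) $\mathbb E\exp\!\big(w(\|u\|^2+2\kappa u^\top r)/(2\kappa^2)\big)\le1$.*

*(iii) If $p'=p$, then $\|\mathbb E[w(r+u/\kappa)]\|\le Cm(1+\|A\|\|u\|)$, with $C$ independent of $u$ and $A$.*

*(iv) If $p'=p$, $u=0$, and $A=0$, then $m=1-p$, $a_j=a$, and $\mathbb E[w^2zz^\top]=(1-p)\bar wI$.*

Thus, the weighted innovation reveals only a fraction of the prediction error $u$. Once the epistemic covariance is small, this fraction is close to $a$ for small errors and close to $1/\kappa$ for large errors. The first value governs the rate, and the second governs consistency.

**Proposition 1** (Local Contraction): *For every $\kappa>1$, the inequality $a>1/2$ holds if $n_d\ge2$ and $p\le1/2$. For $n_d=6$, as in [1], it holds whenever $p\le0.7$.*

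### B. Online Learning under Arbitrary Feedback

**Theorem 1** (Finite-Sample Accuracy): *Consider the original learner and the bound*

$$
\sup_{s\in\mathcal D}\|\hat\mu_N(s)-\mu(s)\|\le C\sqrt{\frac{\log\log(N+16)}{N+1}}.\tag{7}
$$

*(i) If $(D-1)\kappa\le2D$, then $\operatorname{err}_N\to0$ almost surely on $\mathcal E$. If also $a>1/2$, then (7) holds with uniform confidence on each $\mathcal E_\alpha$.*

*(ii) For every $\kappa>1$, (7) holds with uniform confidence on the event where $\mathcal E_\alpha$ and (5) both hold, provided $2\beta<\alpha$. If $a>1/2$, then $\beta<\alpha$ suffices.*

Part (ii) gives a better rate than [1, Theorem 1] under fewer hypotheses. Part (i) removes both auxiliary hypotheses.

To show that its range cannot be enlarged, define a *cycle of ratio $\Lambda$* as a finite list of stages $(h_i,t_i)$ with $h_i\in\mathbb R^D$, $\|h_i\|=D^{-1/2}$, $t_i>0$, and $I+\sum_it_ih_ih_i^\top=\Lambda I$. Its *flow* solves

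$$
\dot{\mathcal G}=hh^\top,\qquad \dot T=-\kappa^{-1}\mathcal G^{-1}hh^\top T,\qquad \mathcal G(0)=T(0)=I,\tag{8}
$$

where $h=h_i$ for a duration $t_i$, in order. By Lemma 1(iii), (8) is the mean motion of a large error, with time measured by accumulated weight.

**Lemma 2** (Expanding Cycles): *If $(D-1)\kappa>2D$, there are cycles for which both $\Lambda$ and the norm of the final matrix $T$ are arbitrarily large.*

**Theorem 2** (Sharpness of the Threshold): *Let $(D-1)\kappa>2D$, $L>0$, and $\delta\in(0,1)$. For almost every draw of the features, there is a finite input set $\mathcal D_0$ with the following property. For every $\theta^\star$, some policy with values in $\mathcal D_0$ makes the original learner satisfy*

$$
\Pr\Big(\mathcal E\ \text{ and }\ \liminf_{N\to\infty}\max_{s\in\mathcal D_0}\|\hat\mu_N(s)-\mu(s)\|\ge L\Big)>0 .
$$

*This probability is at least $1-\delta$ when $\|\theta^\star\|$ is sufficiently large.*

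For the value $D=64$ used in [1], the threshold is $\kappa=128/63$. Above it, the conclusion of [1, Theorem 1] needs a further hypothesis, such as (5). The policy in Theorem 2 is a worst case that depends on $\theta^\star$, and no claim is made that the controller of [1] generates it.

### C. Guarded Online Learning

The failure is caused by the small fraction $1/\kappa$. The guarded learner compensates by computing the weights from a pilot estimate $\vartheta_k$ with a larger gain.

> **Algorithm 1** Guarded Residual Learning
>
> Set $\tau=2\kappa-1$, $\theta_0=\vartheta_0=0$, and $P_0=I$. For $k=0,1,\dots$:
>
> 1. Compute $\gamma_k$ and $K_k$ from (3), using $e_k=d_k-H_k\vartheta_k$.
> 2. Compute $\theta_{k+1}$ and $P_{k+1}$ from (4).
> 3. Set $\vartheta_{k+1}=\vartheta_k+\tau K_ke_k$.
> 4. If $k+1\in\{2,4,8,\dots\}$, multiply $\theta_{k+1}$, $\vartheta_{k+1}$, and $P_{k+1}$ on the left by $(I+P_{k+1})^{-1}$.

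Step 4 applies the Gaussian prior once more. By time $N$, the prior has been used $j_N=1+\lfloor\log_2\max(N,1)\rfloor$ times. Setting $\tau=1$ and omitting step 4 recovers the original learner. Since $\gamma_k$ has Gaussian decay in $d_k$, the increments in steps 2 and 3 remain bounded in $d_k$ and vanish as $\|d_k\|\to\infty$.

Define $\xi_k=\gamma_ke_k^\top\Sigma_0^{-1}H_kK_ke_k$ and $\lambda_N=\lambda_{\min}\big(\sum_{k<N}\phi_k\phi_k^\top\big)$.

**Theorem 3** (Accuracy of the Guarded Learner): *Let $\kappa>1$ be arbitrary, and allow $p$ in the noise law (1) to be replaced by any $\mathcal F_k$-measurable $p_k\in[0,1]$.*

*(i) With probability at least $1-\delta$, simultaneously for all $N$ and $s$,*

$$
\|\hat\mu_N(s)-\mu(s)\|^2\le B_N\,\lambda_{\max}\big(H(s)P_NH(s)^\top\big),
$$

$$
B_N=2j_N\|\theta^\star\|^2+4\kappa^2\Big(\sum_{k<N}\xi_k+\log\frac1\delta\Big).\tag{9}
$$

*Moreover, $B_N\le C\log(N+2)$ deterministically.*

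*(ii) The bound $\operatorname{err}_N^2\le C\log(N+2)/(1+\lambda_N)$ holds with uniform confidence on the whole sample space.*

*(iii) The bound (7) holds with uniform confidence on $\{1+\lambda_N\ge\alpha(N+1)\text{ for all }N\}$.*

The quantity $\lambda_N$ does not involve the weights, and consistency only requires $\lambda_N/\log N\to\infty$. The algorithm uses no bound on $\theta^\star$. Given such a bound, (9) can be evaluated online.

### D. Exact Error under Steady Inputs

**Theorem 4** (Law of the Iterated Logarithm): *Let $\kappa>1$ be arbitrary. The original learner satisfies $\operatorname{err}_N\to0$ almost surely on $\mathcal E\cap\mathcal S$. Moreover,*

$$
\limsup_{N\to\infty}\frac{N\operatorname{err}_N^2}{2\log\log N}
=\frac{\bar w}{(1-p)a^2}\Big(1+\frac{(1-a)^2}{2\tau a-1}\Big)\lambda_{\max}(\Sigma_0)\sup_{s\in\mathcal D}\phi(s)^\top\Gamma^{-1}\phi(s)\tag{10}
$$

*holds almost surely in each of the following cases:*

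*(i) on $\mathcal E\cap\mathcal S$ for the original learner, with $\tau=1$, if $a>1/2$;*

*(ii) on $\mathcal S$ for the guarded learner, with $\tau=2\kappa-1$.*

Feedback is allowed in Theorem 4, and no mixing rate is required. The factor in parentheses strictly decreases with $\tau$, so the guard also improves the asymptotic accuracy.

**Proposition 2** (Automatic Excitation): *Suppose that each $s_k$ is independent of $(s_i,d_i)_{i<k}$ and has a fixed Lebesgue density. For almost every draw of the features, and for all $\kappa$, $p$, and $\theta^\star$, the original learner satisfies $\Pr(\mathcal E\cap\mathcal S)=1$.*

Proposition 2 and Theorem 4 show that the order in (7) cannot be improved for this learner.

## V. Conclusion

This paper established that persistent excitation makes the posterior-weighted learner consistent under every policy exactly when $(D-1)\kappa\le2D$. The error bound was sharpened to the iterated-logarithm order, with its exact constant under steady inputs. A pilot estimate and an occasional reuse of the prior extend the guarantees to every $\kappa$ and to weak excitation.

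As in [1], the analysis assumes exact RFF representation and a common mean for the two components. The constants $C$ are not optimized and can be large. The exact rate of the original learner for $a\le1/2$ remains open, and the transient behavior of the guarded learner has not been tested on a robot.

## Appendix

**Conventions and basic identities.** The positive constants $C$ and $c$ may change between lines. Write $\|x\|_V^2=x^\top Vx$ and $\ell_N=(N+1)\rho_N$. The maximal Azuma–Hoeffding inequality on the ranges $[0,2^i]$ gives the following standard fact.

**(M)** A martingale started at zero with increments bounded by $\epsilon$ is at most $C\epsilon\ell_N$ in norm with uniform confidence. Almost surely, the same bound holds eventually, with $C$ depending only on the dimension.

The two learners are treated together. For the original learner, $\tau=1$, $\vartheta_k=\theta_k$, and $j_k=1$. Define

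$$
\tilde\Delta_k=\vartheta_k-\theta^\star,\quad u_k=\bar H_k\tilde\Delta_k,\quad r_k=z_k-u_k,\quad m_k=\mathbb E_k\gamma_k,\quad U_k=\|\tilde\Delta_k\|_{V_k}^2,
$$

$$
G_N=\sum_{k<N}\gamma_k\phi_k\phi_k^\top,\qquad Z_N=\sum_{k<N}\gamma_k\bar H_k^\top u_k,\qquad S_N=\sum_{k<N}\gamma_k\bar H_k^\top r_k .
$$

On $\mathcal A$, the number $c_A$ is bounded above and below, and $cI\preceq Q_A\preceq qI$. Hence $w_A(r)(1+\|r\|^2)\le C$, and $m_k$ is bounded below when $u_k$ is bounded. The map $\psi_k(r)=w_{\bar A_k}(r)r$ is odd, bounded, and uniformly Lipschitz, so

$$
\gamma_kr_k=\psi_k(z_k)+O(\|u_k\|).\tag{11}
$$

By symmetry of the noise, $M_N=\sum_{k<N}\bar H_k^\top\psi_k(z_k)$ is a martingale with bounded increments.

Let $V_k^+=V_k+\gamma_k\bar H_k^\top\bar H_k$. The matrix inversion lemma shows that (4) produces the covariance $(V_k^+)^{-1}$ and that $K_k=\gamma_k(V_k^+)^{-1}H_k^\top\Sigma_0^{-1}$. Step 4 replaces $V$ by $V+I$ and preserves $V\theta$ and $V\vartheta$. Therefore $V_N=j_NI+\Sigma_0^{-1}\otimes G_N$, and

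$$
V_N\tilde\Delta_N=-j_N\theta^\star+Z_N+\tau S_N,\qquad V_N\Delta_N=-j_N\theta^\star+Z_N+S_N.\tag{12}
$$

Since orthogonal projections are contractions, any matrices $F_i$ with $\sum_iF_i^\top F_i\succ0$ satisfy

$$
\Big\|\sum_iF_i^\top y_i\Big\|^2_{(\sum_iF_i^\top F_i)^{-1}}\le\sum_i\|y_i\|^2.\tag{13}
$$

Expanding $\|\tilde\Delta_k+\tau K_ke_k\|^2_{V_k^+}$ and applying (13) to step 4 gives

$$
U_{k+1}\le U_k+Y_k+\tau^2\xi_k+(j_{k+1}-j_k)\|\theta^\star\|^2,\qquad Y_k:=\gamma_k(\|u_k\|^2+2\tau u_k^\top r_k).\tag{14}
$$

Here $\xi_k=\|K_ke_k\|^2_{V_k^+}\le C\gamma_k\|\bar A_k\|$. Put $x_k=\phi_k^\top(\sigma_1^2I+G_k)^{-1}\phi_k$. Then $\|\bar A_k\|\le x_k\le C$, and $\|\bar A_k\|=x_k$ for the original learner. The determinant lemma gives

$$
\sum_{k<N}\log(1+\gamma_kx_k)=\log\det(I+G_N/\sigma_1^2)\le D\log(N+1)+C.\tag{15}
$$

In particular, $\sum_{k<N}\xi_k\le C\log(N+2)$.

### Proof of Lemma 1

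Write $Q=Q_A$. First take $z\sim\mathcal N(0,vI)$ with $v\in\{1,\kappa\}$, and write $m_v(u)=\mathbb Ew$. Factor

$$
w=e^{-r^\top Qr/2}h(r),\qquad h(r)=\big(c_A+e^{-r^\top Qr/2}\big)^{-1}.
$$

Let $B_v=(I+vQ)^{-1}$, and let $\mathbb E'$ denote expectation for $r\sim\mathcal N(-B_vu,vB_v)$. Completing the square gives

$$
\mathbb E[wF(r)]=\sqrt{\det B_v}\;e^{-u^\top QB_vu/2}\,\mathbb E'[h(r)F(r)].\tag{16}
$$

*(i)* Gaussian integration by parts yields

$$
\frac{\mathbb E[wr_j]}{m_v}=-(B_v)_{jj}u_j+v(B_v)_{jj}Q_{jj}\frac{\mathbb E'[r_jF]}{\mathbb E'h},\qquad F=e^{-r^\top Qr/2}h^2 .
$$

The function $F$ is positive, bounded, and even in $r_j$. Let $\bar r$ and $\varsigma^2$ be the mean and variance of $r_j$ under $\mathbb E'$. Pairing $r_j$ with $-r_j$ gives

$$
\mathbb E'[r_jF]=e^{-\bar r^2/(2\varsigma^2)}\,\mathbb E^0\big[F\,r_j\sinh(r_j\bar r/\varsigma^2)\big],
$$

where $\mathbb E^0$ sets the mean of $r_j$ to zero. This equals $\bar r=-(B_v)_{jj}u_j$ times a factor that is positive and continuous, also at $\bar r=0$. Thus

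$$
a_j>(B_v)_{jj}\ge(1+\kappa q)^{-1}=1/\kappa .
$$

For the mixture, $a_j$ is a continuous convex combination of the two component values.

*(ii)* For a single component, $\nabla m_v(u)=-\mathbb E[wz]/v$. By (i), $\frac{d}{dt}\log m_v(tu)\ge-tq\|u\|^2/v$ for $t\ge0$. Hence

$$
m_v(tu)\le m_v(u)\exp\big(q(1-t^2)\|u\|^2/(2v)\big),\qquad0\le t\le1.
$$

Let $y=(\|u\|^2+2\kappa u^\top r)/(2\kappa^2)$. A Gaussian shift and the last inequality give

$$
\mathbb E[we^y]=e^{(v+1-2\kappa)\|u\|^2/(2\kappa^2)}\,m_v\big((1-v/\kappa)u\big)\le e^{(v/\kappa-1)\|u\|^2/(2\kappa^2)}m_v(u)\le m_v(u).
$$

Convexity gives $e^{wy}\le1+w(e^y-1)$. Taking expectations and mixing the components proves (ii).

*(iii)* Since $h$ is bounded above and below, (16) shows that $\|\mathbb E[w(r+B_vu)]\|\le Cm_v$. It also shows that $m_v$ is within constant factors of $e^{-u^\top QB_vu/2}$. Since $Q(B_1-B_\kappa)\succeq cI$, it follows that $m_1\|u\|\le Cm_\kappa\le Cm$. Together with $\|B_\kappa-I/\kappa\|\le C\|A\|$, this proves (iii).

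*(iv)* Let $f$ be the mixture density and $f_0$ the standard Gaussian density. At $A=0$,

$$
wf=(1-p)f_0,\qquad-\nabla f=(1/\kappa+qw)fz .
$$

The first identity gives $m=1-p$. Differentiating (i) at $u=0$ and integrating by parts gives

$$
ma_j=\int\partial_j(wz_j)f=(1-p)\int z_j^2(1/\kappa+qw)f_0 .
$$

Under the density $z_j^2f_0$, the variable $\|z\|^2$ is chi-squared with $n_d+2$ degrees of freedom. Thus $\int z_j^2wf_0=\bar w$, which gives both remaining identities. ∎

### Proof of Proposition 1

Let $x=\frac p{1-p}\kappa^{-n_d/2}e^{q\chi/2}$ and $y=(\kappa-1)/(\kappa+1)$. Almost surely, $x/(1+x)<\sqrt x/2$. Since $\mathbb Ee^{q\chi/4}=(1-q/2)^{-(n_d+2)/2}$,

$$
1-a=q\,\mathbb E\frac x{1+x}<\sqrt{\frac p{1-p}}\;y(1-y^2)^{n_d/4}.
$$

The quantity $y(1-y^2)^{n_d/4}$ is at most $1/2$ for $n_d\ge2$ and at most $3\sqrt3/16$ for $n_d=6$. In the latter case $p/(1-p)\le64/27$ suffices, which covers $p\le0.7$. ∎

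### An Auxiliary Rate Bound

**Lemma 3** (From Negative Drift to the Sharp Rate): *Consider either learner, and allow the noise laws of Theorem 3. Fix $\alpha,R,c_0>0$ and an integer $n_0\ge1$. Let $\mathcal B$ be the event that $\mathcal E_\alpha$ holds, $\sup_k\|\tilde\Delta_k\|\le R$, and*

$$
\mathbb E_kY_k\le-c_0\|u_k\|^2\quad\text{for all }k\ge n_0.\tag{17}
$$

*Then $\|\Delta_N\|+\|\tilde\Delta_N\|\le C\rho_N$ with uniform confidence on $\mathcal B$.*

*Proof:* The conditions at time $k$ are $\mathcal F_k$-measurable, so the process may be stopped at their first violation. Before that time, $|Y_k|\le C\|u_k\|$. Hoeffding's lemma and (17) give a constant $\lambda>0$ such that

$$
\mathbb E_k\exp\big(\lambda(Y_k+c_0\|u_k\|^2/2)\big)\le1,\qquad k\ge n_0.
$$

Let $n_i=K^in_0$, where the integer $K\ge2$ is fixed below, and let $L_i=\log(i+3)$. On each block $[n_i,n_{i+1})$, the last two terms of (14) sum to at most $C$, because $\xi_k\le C/(k+1)$.

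Apply the inequalities of Ville and Azuma–Hoeffding on block $i$, with failure probabilities proportional to $\delta/(i+1)^2$. Outside an event of probability $\delta$, the following hold on $\mathcal B$ for all $i$ and all $n_i\le N\le n_{i+1}$:

$$
U_N+\frac{c_0}2\sum_{k=n_i}^{N-1}\|u_k\|^2\le U_{n_i}+CL_i,\qquad\|M_{n_{i+1}}-M_{n_i}\|^2\le Cn_iL_i.\tag{18}
$$

Let $E_i$ be the sum of $\|u_k\|^2$ over block $i$. By (11), (12), and Cauchy–Schwarz,

$$
\|V_{n_{i+1}}\tilde\Delta_{n_{i+1}}-V_{n_i}\tilde\Delta_{n_i}\|^2\le Cn_i(E_i+L_i).
$$

There is a constant $C_V$, independent of $K$, with $V_n\preceq C_VnI$ for $n\ge1$. Since $V_{n_{i+1}}\succeq\alpha Kn_iI$,

$$
U_{n_{i+1}}\le\frac{2C_V}{\alpha K}U_{n_i}+C(E_i+L_i).
$$

Choose $K\ge4C_V/\alpha$ and eliminate $E_i$ using (18). For some $C'>0$,

$$
(1+C')U_{n_{i+1}}\le(\tfrac12+C')U_{n_i}+CL_i .
$$

Since $U_{n_0}\le C$, induction gives $U_{n_i}\le CL_i$. Then (18) gives $\|\tilde\Delta_N\|\le C\rho_N$ for $N\ge n_0$, and the bound $R$ covers $N<n_0$.

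Finally, $\sum_{k<N}\|u_k\|\le C\ell_N$. Thus (11), (12), and (M) give $\|V_N\Delta_N\|\le C\ell_N$. ∎

### Proof of Theorem 1

*Bounded iterates.* On $\mathcal E_\alpha$, (12) gives

$$
\alpha(N+1)\|\Delta_N\|\le\|\theta^\star\|+C\sum_{k<N}\|z_k\|.\tag{19}
$$

The $z_k$ are independent and identically distributed. Therefore $\sup_NN^{-1}\sum_{k<N}\|z_k\|$ is almost surely finite, and its law does not depend on the policy. Hence $\sup_N\|\Delta_N\|\le R$ on $\mathcal E_\alpha$, outside an event of arbitrarily small probability. Stop the process when this bound or the excitation inequality first fails.

*Part (i).* By Lemma 1(i) and compactness, $a_j\ge a_R>1/\kappa$ before stopping. Since

$$
1-2a_R<1-2/\kappa\le1/D,
$$

there is $\nu\in(0,1/D)$ with $1-2a_R\le\nu$. Using $\|u_k\|^2\le x_kU_k$ and $\xi_k\le C_1\gamma_kx_k$ in (14) gives

$$
\mathbb E_k[U_{k+1}+C_1/\nu]\le(1+\nu m_kx_k)(U_k+C_1/\nu).
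$$

Ville's inequality yields $U_N\le C\exp(\nu\sum_{k<N}m_kx_k)$ with uniform confidence.

Because $x_k\le C/(k+1)$, the stopped martingale $\sum(m_k-\gamma_k)x_k$ is bounded in $L^2$. For the same reason, $\sum[\gamma_kx_k-\log(1+\gamma_kx_k)]\le C$. Doob's inequality and (15) now give

$$
\|\Delta_N\|^2\le C(N+1)^{\nu D-1}
$$

with uniform confidence on $\mathcal E_\alpha$. This proves almost-sure convergence on $\mathcal E$.

Suppose that $a>1/2$. The last bound and $\|\bar A_k\|\le C/(k+1)$ make $(u_k,\bar A_k)$ small after a deterministic time $n_0$. Lemma 1(i) and (iv) then give (17), and Lemma 3 proves (7).

*Part (ii).* Before stopping, $\gamma_kz_k=\gamma_kr_k+\gamma_ku_k$ is bounded. Thus (5), (12), and (M) give

$$
\alpha(N+1)\|\Delta_N\|\le\beta\sum_{k<N}\|\Delta_k\|+C\ell_N .
$$

If $2\beta<\alpha$, the induction used in [1], with $\sum_{k<N}\rho_k\le2\ell_N$, gives $\|\Delta_N\|\le C\rho_N$.

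If only $\beta<\alpha$, fix $0<\eta<\min(1/2,1-\beta/\alpha)$. Since $\sum_{k<N}(k+1)^{-\eta}\le N^{1-\eta}/(1-\eta)$, induction gives $\|\Delta_N\|\le C(N+1)^{-\eta}$. When $a>1/2$, Lemma 3 applies as in part (i). ∎

### Proof of Lemma 2

Put $\nu=1-2/\kappa>1/D$. Only the products $t_ih_ih_i^\top$ matter, so the vectors may be normalized afterward. Follow $x=Tx_0$ for a unit vector $x_0$, and let $U=x^\top\mathcal Gx$.

For a stage $(h,t)$ starting at $(\mathcal G,x)$, put $g=h^\top\mathcal G^{-1}h$. Solving (8) with the Sherman–Morrison formula gives

$$
x'=x-\big(1-(1+tg)^{-1/\kappa}\big)\frac{\mathcal G^{-1}hh^\top x}g,\qquad
U'=U+\big((1+tg)^\nu-1\big)\frac{(h^\top x)^2}g.\tag{20}
$$

Thus $U$ never decreases. By Cauchy–Schwarz, also $U'\ge(1+tg)^\nu(h^\top x)^2/g$.

Let $\mathbf e_1,\dots,\mathbf e_D$ be the coordinate vectors, fix $K>1$, and put $\epsilon=(1-2^{-1/\kappa})/2$. For $j=1,\dots,D$, perform the following two stages.

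*Turning stage.* Let $y=\mathcal G^{1/2}x/\sqrt U$. Let $v$ be a unit multiple of $\mathcal G^{-1/2}\mathbf e_j$ with $v^\top y\ge0$. Use $h=\mathcal G^{1/2}(y-v)$ and $t=1/g$, and skip the stage if $y=v$. By (20),

$$
\mathcal G^{1/2}x'/\sqrt U=(1-\epsilon)y+\epsilon v,\qquad\mathcal G\preceq\mathcal G'\preceq2\mathcal G .
$$

Taking the inner product with $v$ gives $(\mathbf e_j^\top x')^2\ge\epsilon^2U\,\mathbf e_j^\top(\mathcal G')^{-1}\mathbf e_j$.

*Stretching stage.* Use $(h,t)=(\mathbf e_j,K)$.

By induction, $\mathcal G\preceq2^j(I+K\sum_{i\le j}\mathbf e_i\mathbf e_i^\top)$ after the $j$th pair. The $j$th stretching stage therefore starts with $g\ge2^{-j}$. Each pair consequently multiplies $U$ by at least $\epsilon^2(2^{-D}K)^\nu$.

Set $\Lambda=2^D(1+K)$. Complete the cycle with the spectral decomposition of $\Lambda I-\mathcal G\succeq0$, which does not decrease $U$. At the end,

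$$
\|Tx_0\|^2=U/\Lambda\ge\epsilon^{2D}(2^{-D}K)^{\nu D}/\Lambda .
$$

This tends to infinity with $K$, because $\nu D>1$. ∎

### Proof of Theorem 2

Let $X_k$ be the $D\times n_d$ matrix whose $j$th column is the $j$th block of $\Delta_k$ divided by $\sigma_j$. Such matrices carry the Frobenius norm. Then $u_k=X_k^\top\phi_k$, and column $j$ has increment

$$
\gamma_k(\sigma_j^2I+G_{k+1})^{-1}\phi_k\,r_{k,j}.\tag{21}
$$

*Step 1: A finite family of cycles.* Choose a cycle from Lemma 2 with $\|T\|_F^2\ge4D$ and $\Lambda^{1/\kappa}\ge2$. Applying a signed permutation $O$ to its vectors gives a cycle with final matrix $OTO^\top$. The average of $\|OTO^\top X\|^2$ over $O$ is $\|T\|_F^2\|X\|^2/D$. Hence every $X$ is at least doubled in norm by one of these *expanding* cycles.

Add the *contracting* cycle with stages $(\mathbf e_j/\sqrt D,\,D(\Lambda-1))$, whose final matrix is $\Lambda^{-1/\kappa}I$. Over all these cycles and all times, let $2c_*>0$ be the smallest singular value of $T(t)$, and let $C_*=1+\max\|T(t)\|$.

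Almost surely, the first coordinates of $\omega_1,\dots,\omega_D$ are rationally independent. By Kronecker's theorem, $\phi(\mathbb R^{n_s})$ is then dense in $\sqrt{2/D}\,[-1,1]^D$. For a small $\eta>0$, let $\mathcal D_0$ contain, for each stage vector $h$, an input with $\|\phi(s)-h\|\le\eta$.

*Step 2: The policy.* Executing a stage $(h,t)$ *at scale $n$* means repeating its input until the weights collected in that stage sum to at least $nt$. Fix $n_0,R\ge1/\eta$.

The policy begins by executing $(\mathbf e_j/\sqrt D,D)$ for $j=1,\dots,D$ at scale $n_0$. It then executes cycles at the scales $n_i=\Lambda^in_0$, $i\ge0$. If the current $X$ has norm at most $2\Lambda^{1/\kappa}R$, it selects an expanding cycle for $X$. Otherwise it selects the contracting cycle.

In a cycle of scale $n$, let $\mathsf t_k$ be the duration of its completed stages plus $1/n$ times the weight collected in the current stage. Each stage overshoots its target weight by less than one, and the scales grow geometrically. Therefore

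$$
\|G_k-n\mathcal G(\mathsf t_k)\|\le C\eta n.\tag{22}
$$

Here and in Step 3, constants do not depend on $\eta$, $n_0$, $R$, or $\theta^\star$.

*Step 3: Tracking one cycle.* Suppose that a cycle of scale $n$ starts at $X_*$ with $\varrho=\|X_*\|\ge R$. Stop it if $\|X_k\|>C_*\varrho$. For small $\eta$, (22) gives $\|\bar A_k\|\le C/n$ and

$$
g_{k,j}:=(\sigma_j^2I+G_k)^{-1}\phi_k=n^{-1}\mathcal G(\mathsf t_k)^{-1}h+O(\eta/n).
$$

Replacing $G_{k+1}$ by $G_k$ in (21) costs $O(\gamma_k/n^2)$, since $\gamma_k\|r_k\|\le C$. Splitting $r_k=-u_k/\kappa+(r_k+u_k/\kappa)$ gives

$$
X_{k+1}-X_k=-\frac{\gamma_k}{n\kappa}\mathcal G(\mathsf t_k)^{-1}hh^\top X_k+O\Big(\frac{\gamma_k\eta\varrho}n\Big)+W_k,\tag{23}
$$

where column $j$ of $W_k$ is $g_{k,j}\gamma_k(r_{k,j}+u_{k,j}/\kappa)$. Lemma 1(iii), $\eta\varrho\ge1$, and $\gamma_k\|r_k\|^2\le C$ imply

$$
\|\mathbb E_kW_k\|\le Cm_k\eta\varrho/n,\qquad\mathbb E_k\|W_k\|^2\le Cm_k\varrho^2/n^2 .
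$$

Over the cycle, $\sum\gamma_k\le Cn$. Conditionally on its start, $\mathbb E\sum m_k\le Cn$, and $\sum(m_k-\gamma_k)$ has variance at most $Cn$. Apply Doob's inequality to this martingale and to $\sum(W_k-\mathbb E_kW_k)$. Except with conditional probability $C/(\eta^2n)$, it follows that $\sum m_k\le Cn$ and that all partial sums of the last two terms of (23) have norm at most $C\eta\varrho$.

The first term of (23) is an Euler step for (8) with step size $\gamma_k/n$. Its total discretization error along the flow, including stage overshoots, is $O(\varrho/n)$. The discrete Gronwall inequality gives

$$
\|X_k-T(\mathsf t_k)X_*\|\le C\eta\varrho\le c_*\varrho\tag{24}
$$

once $\eta$ is small enough. In particular, the stop does not occur. Since $m_k$ is bounded below and $\sum m_k\le Cn$, the cycle ends in finite time.

Fix this $\eta$. Then choose $n_0$ so that $\sum_iC/(\eta^2n_i)\le\delta/2$.

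*Step 4: Tracking all cycles.* Suppose that the initialization ends with $\|X\|\ge R$. By (24) and the selection rule, each successful cycle again ends with $\|X\|\ge R$. A contracting cycle does not increase the norm, and an expanding cycle ends with norm at most $2C_*\Lambda^{1/\kappa}R$.

Thus all cycles succeed with conditional probability at least $1-\delta/2$. On this event, $X_k$ is bounded and $\|X_k\|\ge c_*R$ after initialization. The initialization features span $\mathbb R^D$, so the prediction error on $\mathcal D_0$ stays above $L$ when $R$ is large enough.

On the same event, $\inf_km_k>0$. The martingale strong law gives $\liminf_NN^{-1}\sum_{k<N}\gamma_k>0$. By (22), $\lambda_{\min}(G_N)\ge c\sum_{k<N}\gamma_k$ after initialization. Hence $\mathcal E$ occurs.

*Step 5: Initialization.* Put $f_k=\log(1+\|\Delta_k\|^2)$. The increment of $\Delta_k$ equals $\gamma_kP_k\bar H_k^\top r_k+O(\gamma_k)$ and has squared norm at most $C\gamma_k$. By Lemma 1(iii), its conditional mean has norm at most $Cm_k(1+\|\Delta_k\|)$. Taylor's formula gives

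$$
|\mathbb E_k(f_{k+1}-f_k)|+\mathbb E_k(f_{k+1}-f_k)^2\le Cm_k .
$$

During initialization, $\mathbb E\sum m_k=\mathbb E\sum\gamma_k\le Cn_0$. Hence $\mathbb E\sup_k|f_k-f_0|\le Cn_0$, uniformly in $\theta^\star$. Almost surely, $m_k$ is therefore bounded below while $\sum m_k<\infty$, so the initialization ends. For large $\|\theta^\star\|$, Markov's inequality shows that it ends with $\|X\|\ge R$ with probability at least $1-\delta/2$.

For arbitrary $\theta^\star$, consider the event that $r_k$ stays within distance one of $(y,0,\dots,0)$ in the first stage and within distance one of zero in the other initialization stages. On this event the weights are bounded below, so the initialization has bounded length. The event has positive probability because each $r_k$ has an everywhere positive conditional density.

By (21), the first stage raises the first coordinate of $X^\top\phi_0$ by at least $c(y-1)$. The remaining stages move $X$ by an amount bounded independently of $y$. A large $y$ thus gives $\|X\|\ge R$. ∎

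### Proof of Theorem 3

*(i)* Summing (14) gives

$$
U_N\le j_N\|\theta^\star\|^2+\sum_{k<N}(Y_k+\tau^2\xi_k).
$$

By (12), $V_N\Delta_N=\tau^{-1}V_N\tilde\Delta_N+(1-\tau^{-1})(Z_N-j_N\theta^\star)$. Convexity and (13) give

$$
\|\Delta_N\|_{V_N}^2\le\tau^{-1}U_N+(1-\tau^{-1})\Big(j_N\|\theta^\star\|^2+\sum_{k<N}\gamma_k\|u_k\|^2\Big).
$$

Combine these inequalities and use $1+\tau=2\kappa$ to obtain

$$
\|\Delta_N\|^2_{V_N}+U_N\le2j_N\|\theta^\star\|^2+2\sum_{k<N}\gamma_k(\|u_k\|^2+2\kappa u_k^\top r_k)+4\kappa^2\sum_{k<N}\xi_k .
$$

By Lemma 1(ii) and Ville's inequality, with probability at least $1-\delta$ the first sum never exceeds $2\kappa^2\log(1/\delta)$. On this event,

$$
\|\Delta_N\|_{V_N}^2+U_N\le B_N\quad\text{for all }N.\tag{25}
$$

Cauchy–Schwarz gives the prediction bound, and (15) bounds $B_N$.

*(ii)* Since $V_N\succeq j_NI$ and $B_N\le Cj_N$, (25) bounds the pilot by a constant. Hence $m_k\ge m_*>0$ for all $k$.

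For a unit vector $y$, the variable $W=\gamma_k(y^\top\phi_k)^2/2$ lies in $[0,1]$, so $\mathbb E_ke^{-W}\le e^{-\mathbb E_kW/2}$. Therefore, except with probability $e^{-t}$,

$$
y^\top G_Ny\ge\tfrac12\sum_{k<N}m_k(y^\top\phi_k)^2-2t .
$$

Take a union bound over $N\ge1$ and over a $1/N$-net of the sphere with at most $(3N)^D$ points. Both quadratic forms have norm at most $2N$, so passing from the net to the sphere costs a constant. With uniform confidence,

$$
\lambda_{\min}(G_N)\ge m_*\lambda_N/2-Cj_N .
$$

Since $G_N\succeq0$ and $V_N=j_NI+\Sigma_0^{-1}\otimes G_N$, this implies $V_N\succeq c(1+\lambda_N)I$. Now (25) proves (ii).

*(iii)* The last matrix bound gives $\mathcal E_{c\alpha}$. Since $\tau\ge\kappa$, Lemma 1(i) gives $\mathbb E_kY_k\le-m_*\|u_k\|^2$. Lemma 3 applies. ∎

### Proof of Theorem 4

*Step 1: Consistency of the original learner.* Work on $\mathcal E\cap\mathcal S$, where $\Delta_k$ is almost surely bounded by (19). Constants may depend on the sample path.

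At $A=0$, rotational symmetry and Lemma 1(i) give $\mathbb E[wr]=-g(\|u\|)u$, with $g$ continuous and positive. Define

$$
\mathcal L(\Delta)=\int\!\!\int_0^{\|(\Sigma_0^{-1/2}\otimes\phi^\top)\Delta\|}g(t)\,t\,dt\,d\pi(\phi).
$$

Its gradient is Lipschitz. Because $\Gamma\succ0$, on bounded sets $\Delta^\top\nabla\mathcal L\ge c\|\Delta\|^2$ and $c\|\Delta\|^2\le\mathcal L\le C\|\Delta\|^2$.

Fix a small $\eta>0$ and let $n'=\lfloor(1+\eta)n\rfloor$. For $n\le k\le n'$, excitation gives $\Delta_k=\Delta_n+O(\eta)$ and $nP_k=nP_n+O(\eta)$. Also $\bar A_k\to0$. The martingale strong law and the weak convergence to $\pi$ yield

$$
\Delta_{n'}-\Delta_n=-\eta\,nP_n\nabla\mathcal L(\Delta_n)+O(\eta^2)+o(1).
$$

The convergence of the averages is uniform over bounded $\Delta$ by equicontinuity. Since $cI\preceq nP_n\preceq CI$,

$$
\mathcal L(\Delta_{n'})\le(1-c\eta)\mathcal L(\Delta_n)+C\eta^2+o(1).
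$$

Iterating gives $\limsup_N\mathcal L(\Delta_N)\le C\eta$. Letting $\eta\downarrow0$ proves consistency.

*Step 2: A linear expansion.* In both cases of the theorem, almost surely $P_N=O(1/N)$ and $\|\Delta_N\|+\|\tilde\Delta_N\|=O(\rho_N)$. In case (i), Step 1 and Lemma 1 give (17) eventually, and Lemma 3 is applied for countably many choices of its constants. In case (ii), both claims follow from the proof of Theorem 3(iii).

Thus $\sum_{k<N}\|u_k\|=O(\ell_N)$. Lemma 1(iv) and the martingale strong law give

$$
V_N/N\to J:=(1-p)\Sigma_0^{-1}\otimes\Gamma,\qquad\langle M\rangle_N/N\to\bar wJ ,
$$

where $\langle M\rangle$ is the predictable covariance. Write $\simeq$ for equality up to $o(\ell_N)$. By (12),

$$
JN\tilde\Delta_N\simeq Z_N+\tau S_N,\qquad JN\Delta_N\simeq Z_N+S_N.\tag{26}
$$

The vector $\gamma_k(r_k+au_k)-\psi_k(z_k)$ is $O(\|u_k\|)$ by (11), and its conditional mean is $o(\|u_k\|)$ by Lemma 1. Since $\sum\|u_k\|^2/(k+1)<\infty$, martingale convergence and Kronecker's lemma show that its centered part contributes $o(\sqrt N)$. Hence

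$$
S_N+aZ_N\simeq M_N.\tag{27}
$$

Let $\Upsilon_N=\sum_{k<N}\tilde\Delta_k$. Summation by parts gives

$$
N\tilde\Delta_N-\Upsilon_N=\tau\sum_{k<N}(k+1)P_k\bar H_k^\top\gamma_kr_k+O(\log N)\simeq\tau J^{-1}S_N.\tag{28}
$$

The $O(\log N)$ term accounts for $(V_k^+)^{-1}-P_k=O(k^{-2})$ and for step 4 of the algorithm.

To justify the last relation in (28), use (11) and $(k+1)P_k\to J^{-1}$. The $O(\|u_k\|)$ terms contribute an error $o(\ell_N)$. For each rational matrix $B$ and rational $\epsilon>0$, apply (M) to the increments

$$
\big((k+1)P_k-B\big)\,\mathbf 1\{\|(k+1)P_k-B\|\le\epsilon\}\,\bar H_k^\top\psi_k(z_k).
$$

When $B$ is within $\epsilon/2$ of $J^{-1}$, the indicator is eventually one. The remaining error in (28) is then eventually at most $C\epsilon\ell_N$, and $\epsilon$ is arbitrary.

Comparing (26) and (28) gives $Z_N\simeq J\Upsilon_N$. With $b=\tau a>1/2$, (26) and (27) become

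$$
NJ(\Upsilon_{N+1}-\Upsilon_N)\simeq(1-b)J\Upsilon_N+\tau M_N,\qquad JN\Delta_N\simeq M_N+(1-a)J\Upsilon_N .
$$

Solve the first recursion using $\prod_{i=k+1}^{N-1}(1+(1-b)/i)=(N/k)^{1-b}(1+O(1/k))$ for large $k$. Since $b>1/2$, the initial condition and the remainders contribute $o(\ell_N)$. Therefore

$$
JN\Delta_N\simeq M_N+(1-a)\tau\int_0^1t^{b-2}M_{\lfloor Nt\rfloor}\,dt.\tag{29}
$$

*Step 3: The constant.* Strassen's law for martingales [17], [18, Ch. 4] is used in the following form. Let a real martingale have uniformly bounded increments and almost surely divergent predictable variation. Let $\mathsf M(\cdot)$ be its linear interpolation on the time scale of that variation. Almost surely, $\mathsf M(T\,\cdot)/\sqrt{2T\log\log T}$ is relatively compact in $C[0,1]$ as $T\to\infty$, with limit set

$$
\mathbb K=\Big\{f\text{ absolutely continuous}:\ f(0)=0,\ \int_0^1f'^2\le1\Big\}.
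$$

For a rational vector $y$, apply this law to $y^\top M_N$ plus an independent random walk with steps $\pm\epsilon$, and let $\epsilon\downarrow0$. On the event under consideration, the paths $t\mapsto y^\top M_{\lfloor Nt\rfloor}/\ell_N$ are then asymptotically compact, with limit set $\sqrt{\bar w\,y^\top Jy}\;\mathbb K$.

By (M), the part of the integral in (29) over $[0,\epsilon]$ is $O(\epsilon^{b-1/2}\ell_N)$, so limits pass through the integral. On $\mathbb K$, the functional in (29) equals $\int_0^1f'\Psi$, where

$$
\Psi(t)=1+(1-a)\tau\int_t^1x^{b-2}dx .
$$

Its maximum is $\|\Psi\|_{L^2}$, and direct integration gives

$$
\|\Psi\|_{L^2}^2=1+\frac{2(1-a)\tau}b+\frac{2(1-a)^2\tau^2}{b(2b-1)}=\frac1{a^2}\Big(1+\frac{(1-a)^2}{2b-1}\Big).
$$

Thus $\limsup_Ny^\top JN\Delta_N/\ell_N=\|\Psi\|_{L^2}\sqrt{\bar w\,y^\top Jy}$.

The sequence $N\Delta_N/\ell_N$ is bounded. By finite nets, this identity extends to all $y$ and commutes with suprema over bounded sets. Take $y=J^{-1}H(s)^\top v$ with $s\in\mathcal D$ and $\|v\|=1$. Then

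$$
y^\top Jy=\frac{v^\top\Sigma_0v\;\phi(s)^\top\Gamma^{-1}\phi(s)}{1-p},
$$

which proves (10). ∎

### Proof of Proposition 2

The features have dense range in a cube, as shown in the proof of Theorem 2. For $y\ne0$, the function $y^\top\phi$ is therefore nonzero and real analytic, so it vanishes only on a Lebesgue null set. Thus $\Gamma\succ0$, and the strong law gives $\Pr(\mathcal S)=1$.

It suffices to show that $\Delta_k$ is almost surely bounded. In that case $m_*=\inf_km_k>0$ and $G_N\succeq m_*N\Gamma-o(N)I$, which gives $\mathcal E$.

In the rest of this proof, $\mathbb E$ averages over a fresh input and noise. For block-diagonal $P$ with $0\preceq P\preceq I$, put $A=\bar HP\bar H^\top$ and $r=z-\bar H\Delta$. Define

$$
W=q^{-1}\log\big(1+c_A^{-1}e^{-r^\top Q_Ar/2}\big),\qquad\mathcal M(\Delta,P)=\mathbb EW,
$$

$$
F=\log(C_0/\mathcal M),\qquad\Phi=\log F,
$$

where $C_0=\exp(1)\sup W$. Then $F\ge1$ and $\Phi\ge0$.

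The function $W$ is within constant factors of $w=w_A(r)$, and $\nabla_rW=-wQ_Ar/q$. Its second derivatives in $r$ and its first derivatives in $A$ are $O(W(1+\|r\|^2))$. Since $1+\|r\|^2\le C\log(C_0/W)$, Jensen's inequality gives

$$
\mathbb E[W(1+\|r\|^2)]\le C\mathcal MF.\tag{30}
$$

Hence $\|\nabla_\Delta\mathcal M\|\le C\mathcal M\sqrt F$ and $\|\nabla_\Delta^2\mathcal M\|+\|\nabla_P\mathcal M\|\le C\mathcal MF$. It follows that $\nabla_\Delta\Phi$, $\nabla_\Delta^2\Phi$, and $\nabla_P\Phi$ are bounded.

Let $\epsilon_k=\gamma_k\|P_k\bar H_k^\top\|^2$. By (4), $\operatorname{tr}(P_k-P_{k+1})$ is within constant factors of $\epsilon_k$. The increment of $\Delta_k$ equals $\gamma_kP_k\bar H_k^\top r_k+O(\epsilon_k)$ and has squared norm $O(\epsilon_k)$. With $\Phi_k=\Phi(\Delta_k,P_k)$ and $g=\mathbb E[\gamma_k\bar H_k^\top r_k]$, Taylor's formula gives

$$
\mathbb E\Phi_{k+1}\le\Phi_k-\frac{(\nabla_\Delta\mathcal M)^\top P_kg}{\mathcal MF}+C\,\mathbb E\epsilon_k .
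$$

Write $\nabla_\Delta\mathcal M=g+g'$, where $g'=\mathbb E[w\bar H^\top(Q_A/q-I)r]$. Since $\|Q_A/q-I\|\le C\|P_k\bar H^\top\|$, Cauchy–Schwarz and (30) give $\|g'\|^2\le C\mathcal MF\,\mathbb E\epsilon_k$. Moreover, $-(g+g')^\top P_kg\le\|g'\|^2/4$. Therefore

$$
\mathbb E\Phi_{k+1}\le\Phi_k+C\,\mathbb E\operatorname{tr}(P_k-P_{k+1}).
$$

Thus $\Phi_k+C\operatorname{tr}P_k$ is a nonnegative supermartingale, and $\inf_k\mathcal M(\Delta_k,P_k)>0$ almost surely.

Finally, $\mathcal M\le C\,\mathbb Ee^{-c\|z-\bar H\Delta\|^2}$ uniformly in $P$. This tends to zero as $\|\Delta\|\to\infty$. Indeed, along any subsequence with $\Delta/\|\Delta\|\to v$, one has $\bar Hv\ne0$ almost surely, and dominated convergence applies. Hence $\Delta_k$ is bounded. ∎
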